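# The Optimal Trade-off Between Prompt Length and Generation Steps for Data Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lin proved that a composition of three specially built ReLU Transformers memorizes $n$ separated sequences of length $N$ with prompts of length $\tilde O(\sqrt{nN})$ and $\tilde O(N\sqrt{nN})$ generation steps. We determine the optimal trade-off between these two resources. For a fixed number of classes and inverse-polynomial separation, the number of steps that is necessary and sufficient with $M$ prompt tokens is
$$\Theta\Big(N+\frac{nN}{M\log (2nN)}\Big),$$
for every $M$ above a constant. The upper bound is attained with zero error by a single one-layer Transformer of constant size with random weights. The lower bound holds for every ReLU Transformer of constant size, even if its weights are fitted to the data. We also give matching bounds for arbitrarily many classes and arbitrarily small separation. They exhibit two thresholds: the separation stops mattering at prompt length of order $n$, and the number of classes stops mattering at prompt length of order $nN$.

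## 1 Introduction

Prompt tuning adapts a frozen Transformer by placing trainable vectors in front of its input [Lester et al., 2021]. A basic measure of its power is the cost of fitting a finite dataset exactly. Wang and Lin [2025, Theorem 3.1] bounded this cost for Transformers with ReLU attention that generate intermediate tokens before answering. Their theorem raises two questions.

**Longer prompts or longer generation?** The theorem gives one achievable pair of prompt length and step count, with no lower bound. It does not say how short the prompt can be, how many steps a shorter prompt costs, or how much the separation of the data matters.

**Designed or random backbone?** The theorem uses three hand-built Transformers, whereas the accompanying experiments use random ones. It leaves open whether designing the weights lowers the cost.

**Main Contributions** We answer both questions up to constant factors.

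- One random Transformer layer memorizes every dataset exactly, with any prompt length above a constant (Theorem 3.1). The same draw of the weights serves all dataset sizes and sequence lengths.
- Its number of steps is optimal among ReLU Transformers of constant size, including those whose weights depend on the dataset (Theorem 4.1).
- The bounds also match in the separation and in the number of classes, outside two constant-factor windows of prompt length in which the thresholds lie. In particular, $O(n)$ prompt tokens and $O(N)$ steps suffice for a fixed number of classes, however small the separation.

Table 1: Fixed number of classes and inverse-polynomial separation, with $\ell=\log(2nN)$.

| Result | Backbone | Prompt length | Steps |
|---|---|---|---|
| Wang and Lin | three designed Transformers | $\tilde O(\sqrt{nN})$ | $\tilde O(N\sqrt{nN})$ |
| Theorem 3.1 | one random layer | $O(\sqrt{nN/\ell})$ | $O(N+\sqrt{nN/\ell})$ |
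| Theorem 3.1 | one random layer | $O(1+\sqrt{n/N}/\ell)$ | $O(N\sqrt{nN})$ |
| Theorem 3.1 | one random layer | $O(1+n/\ell)$ | $O(N)$ |
| Theorem 3.1 | one random layer | $O(1)$ | $O(N+nN/\ell)$ |

### 1.1 Related Works

**Theory of Data Memorization** Park et al. [2021] and Vardi et al. [2022] showed that deep networks memorize separated data with sublinearly many parameters. Yang and Yang [2026] studied the resulting trade-off between width and depth. Kajitsuka and Sato [2025] obtained $\tilde O(\sqrt{nN})$ parameters for deep Transformers with trainable weights. We use the same storage principle as these constructions, the bit extraction of Bartlett et al. [1998]. Using a long context to extract logarithmically many bits at once is an idea found in Yang et al. [2026], for hard attention. Sontag [1997] and Siegel [2023] showed that feed-forward networks need linearly many parameters on poorly separated data. Our separation bound follows their line of thought, and our counting method builds on Warren [1968] and Karpinski and Macintyre [1997].

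**Theory of Prompt Tuning** Nakada et al. [2025] built a Transformer that executes a ReLU network described in its prompt, which is the basis of Wang and Lin's theorem. Li et al. [2026] simulate word RAMs with designed Transformers that generate continuous tokens. Meyer et al. [2025] bound the memory of norm-bounded prompts linearly in their length, for one forward pass. Hsu and Lai [2026] prompt a random softmax layer to approximate a kernel estimator, using one token per sample. Like them, we find prompt tokens by solving linear systems in the random weights. Here the computation must also stay exact while generated tokens accumulate in the context.

## 2 Preliminaries

### 2.1 Transformers

We use the architecture of Wang and Lin. Let $\sigma$ be the entrywise ReLU. A layer with embedding size $D$ and $H$ heads first applies
$$Z\mapsto Z+\sum_{h=1}^H V_hZ\,\sigma(Z^\top A_hZ),\qquad A_h=(W_K^{(h)})^\top W_Q^{(h)},$$
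with $V_h,W_K^{(h)},W_Q^{(h)}\in\mathbb R^{D\times D}$. It then applies $\Phi(y)=y+W_2\sigma(W_1y)$ to each column. A Transformer has $L$ such layers.

The $k$-th token $x_k\in\mathbb R^d$ of an input is embedded as $B(x_k,k,1)$, where $B\in\mathbb R^{D\times(d+2)}$. The embedding in Wang and Lin's construction, their equation (C.2), has this form.

**Definition 2.1.** A *random Transformer* has one layer, hidden dimension $4D$, and independent centered Gaussian weights. The entries of $W_1$ and $W_2$ have variances $1/(3D)$ and $1/(12D)$, the default variances in PyTorch. Each other matrix, including $B$, has an arbitrary positive variance common to its entries.

### 2.2 Programs

Our prompts encode programs of the following kind.

**Definition 2.2.** A *program* consists of a vector $v\in\mathbb R^d$ and finitely many numbered lines. It works on $r\ge3$ real registers $u=(u_1,\dots,u_r)$, initially zero, and a list of real *marks*, initially empty. On input $(x_1,\dots,x_N)$ it starts at line 1. There are three kinds of line.

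- A *branch* takes time 1. It partitions $\mathbb R$ into finitely many intervals. The interval containing $u_1$ specifies an affine map to apply to $u$ and the line to execute next.
- A *mark* line takes time 2. It appends $u_1$ to the list and moves to the following line.
- A *query* takes time 3. It replaces $(u_1,u_2)$ by
$$\Big(\sum_{k=1}^N (v^\top x_k)\,\sigma(u_1-ku_2),\ \ \sum_{\text{marks }s}\sigma(u_1-s)\Big)\tag{2.1}$$
and moves to the following line.

The *size* is the total number of intervals in the branches plus the number of other lines. The program *outputs $y$ at time $t$* if a branch ends at time $t$ with $u_r=y$. A finished program loops on one line.

### 2.3 Autoregressive Generation

Given a Transformer $T$, a prompt $P\in\mathbb R^{D\times M}$ and an input $X\in\mathbb R^{d\times N}$, the initial context is $P$ followed by the embedded input. One *step* applies all layers to the context and appends the last column of the result to the context. We write $\hat T_{P,t}(X)$ for the first coordinate of the $t$-th appended token. Zero columns in $P$ have no effect, so a prompt can always be padded.

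### 2.4 Prompt Tuning

**Definition 2.3.** $T$ *memorizes* $(X^{(i)},y^{(i)})_{i\in[n]}$ *with $M$ tokens and $K$ steps* if there are $P\in\mathbb R^{D\times M}$ and times $1\le t_1<\dots<t_N\le K$ such that
$$\hat T_{P,t_k}(X^{(i)})=y^{(i)}_k\qquad\text{for all } i\in[n],\ k\in[N].$$
It does so *consecutively* if $t_{k+1}=t_k+1$ for all $k<N$.

Wang and Lin require consecutive answers and treat the number of classes as a constant. In that setting our upper bound is consecutive too. Our lower bounds hold for arbitrary answer times.

## 3 Prompt Tuning Random Transformers for Data Memorization

**Assumption 3.1.** The inputs $X^{(1)},\dots,X^{(n)}\in[0,1]^{d\times N}$ are distinct. Any two of their tokens are equal or at Euclidean distance at least $\delta\in(0,1]$. The labels lie in $[C]^N$, where $C\ge2$.

This is weaker than Wang and Lin's assumption: inputs may be permutations of each other, and equal tokens in a sequence may have different labels. Our bounds are expressed through
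$$I_{\rm lab}=\frac{nN\log C}{\min\{M,n\}},\qquad I_{\rm sep}=\log\frac1\delta,\qquad \Psi(I)=\frac{I}{\log(2+nN+I)}.$$
Informally, $\Psi(I)$ is the number of steps needed to read $I$ bits. We first solve the problem with a program.

**Proposition 3.1.** *There is an absolute constant $r$ with the following property. Take a dataset satisfying Assumption 3.1 and an integer $m\in[n]$, and put*
$$I=\frac{nN\lceil\log_2C\rceil}{m}+\mathbf 1_{m<n}\log\frac1\delta .$$
*Each item below describes a program with $r$ registers that, on input $X^{(i)}$, outputs $y_1^{(i)},\dots,y_N^{(i)}$ at times independent of $i$.*

1. *Size $O(m)$, time $O(N+\Psi(I))$, and evenly spaced outputs.*
2. *Size $O(m+C)$, time $O(N+\Psi(I))$, and consecutive outputs.*
3. *Size $O(nN)$, time $O(N)$, and consecutive outputs. Here the labels may be arbitrary reals.*

*The implied constants depend only on $d$.*

The proof is in Appendix C.1. The next lemma turns size into prompt length and time into steps.

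**Lemma 3.1.** *Let $H\ge2$ and $D\ge c_0H^2(d+r)$, where $c_0$ is a suitable absolute constant. With probability at least $1-2e^{-D/20}-e^{-D/2^{H+1}}$, a random Transformer $T$ has the following property. For every program with $r$ registers and size $s$, all $N$ and $K$, and every finite set of inputs in $[0,1]^{d\times N}$, there is a prompt $P$ of length $O(H(d+r)s)$ such that*
$$\hat T_{P,t+1}(X)=y$$
*whenever the program outputs $y$ at time $t<K$ on an input $X$ from the set.*

The proof is in Appendix B. The main obstacle is that generated tokens attend to one another through weights we cannot choose. We place most of them far out along a direction that makes all their scores with non-prompt tokens negative, so the ReLU removes these interactions exactly. The remaining interactions fall in a subspace of constant dimension, on which pairs of prompt tokens act as arbitrary ReLU units.

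**Theorem 3.1.** *Fix $d\ge1$, $H\ge2$ and $D\ge c_1H^2d$, where $c_1$ is a suitable absolute constant. There is $c=c(d,H)$ such that the following holds for a random Transformer with probability at least $1-2e^{-D/20}-e^{-D/2^{H+1}}$. For all $n,N,C,\delta$ and all $M\ge c$, it memorizes every dataset satisfying Assumption 3.1 with $M$ tokens and*
$$K\le c\,\big(N+\Psi(I_{\rm lab})+\Psi(I_{\rm sep})\big)$$
*steps. Moreover:*

1. *If $M\ge cC$, the answers are consecutive.*
2. *If $M\ge cn$, the term $\Psi(I_{\rm sep})$ can be deleted.*
3. *If $M\ge cnN$, then $K\le cN$, the answers are consecutive, and the labels may be arbitrary reals.*

**Remark 3.1.** With $H=2$ we obtain one Transformer with $D=O(d)$ and $L=1$ that achieves all the bounds in Table 1. For $N=1$, constant $C$ and inverse-polynomial $\delta$, it answers in $O(1)$ steps from $O(n/\log(2n))$ prompt tokens. Corollary 3.1 of Wang and Lin uses $\tilde O(n)$ tokens and embedding size $O(n)$ to answer in $\tilde O(1)$ steps.

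## 4 Limitations of Prompt Tuning

By definition $K\ge N$. The other two terms in Theorem 3.1 are necessary as well.

**Theorem 4.1.** *Fix $d,D,H,L$ and the hidden dimension. Call a dataset feasible if some Transformer of this shape, whose weights may depend on the dataset, memorizes it with $M\ge1$ tokens and $K$ steps. There is $c'>0$, depending only on the shape, such that the following hold.*

1. *Let $M\le c'nN$, and fix any $n$ inputs of length $N$. If all their labelings in $[C]$ are feasible, then $K\ge c'\Psi(I_{\rm lab})$.*
2. *Let $M\le c'n$ and $\delta\le1/n$. If all datasets satisfying Assumption 3.1 with $C=2$ are feasible, then $K\ge c'\Psi(I_{\rm sep})$.*

The proof is in Appendix D. For $\delta\le1/n$, the two theorems give Table 2.

Table 2: Optimal worst-case number of steps, up to constant factors. Here $\ll$ means smaller by a sufficiently large constant factor.

| Prompt length | Steps |
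|---|---|
| $1\ll M\ll n$ | $N+\Psi\big(nN\log C/M\big)+\Psi\big(\log(1/\delta)\big)$ |
| $n\ll M\ll nN$ | $N+\Psi(N\log C)$ |
| $nN\ll M$ | $N$ |

In the setting of Table 1 the gaps between these ranges disappear.

**Corollary 4.1.** *Fix $C$, $a\ge1$ and a Transformer satisfying the conclusion of Theorem 3.1. Let $(nN)^{-a}\le\delta\le1/n$ and $M\ge cC$. The least number of steps with which it memorizes all datasets satisfying Assumption 3.1 consecutively, using $M$ tokens, is*
$$\Theta\Big(N+\frac{nN}{M\log(2nN)}\Big).$$
*No Transformer of fixed shape improves on this order.*

*Proof.* Here $\Psi(I_{\rm sep})=O(1)$, and $N+\Psi(I_{\rm lab})$ has the stated order. The lower bound follows from Theorem 4.1(1) if $M\le c'nN$, and from $K\ge N$ otherwise. $\square$

## 5 Conclusion

For a fixed number of classes and inverse-polynomial separation, prompt length and generation steps are inversely proportional until the steps reach the order of the answer length. The worst-case optimum needs neither depth nor designed weights.

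**Limitations:** Like Wang and Lin, we use ReLU attention, continuous generated tokens and exact real arithmetic. Our prompts have large entries and are sensitive to perturbation. Some growth in precision is unavoidable for short prompts, since their $DM$ entries must distinguish $C^{nN}$ labelings. We do not claim that gradient descent finds these prompts. The two thresholds are located only up to constant factors. When $M<c\min\{C,nN\}$, we guarantee evenly spaced answers but not consecutive ones.

## References

- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- S. Basu, R. Pollack, M.-F. Roy. On the Betti numbers of sign conditions. *Proc. AMS*, 2005.
- M. Fredman, J. Komlós, E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *J. ACM*, 1984.
- T. Hagerup, T. Tholey. Efficient minimal perfect hashing in nearly minimal space. *STACS*, 2001.
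- A. Hsu, R. Lai. Training-free universal approximation by prompting random Transformers. arXiv:2608.09558, 2026.
- T. Kajitsuka, I. Sato. On the optimal memorization capacity of Transformers. *ICLR*, 2025.
- M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 1997.
- B. Lester, R. Al-Rfou, N. Constant. The power of scale for parameter-efficient prompt tuning. *EMNLP*, 2021.
- Y. Li, A. Svete, A. Sabharwal, W. Merrill. Efficiently representing algorithms with chain-of-thought Transformers. arXiv:2606.19697, 2026.
- M. Meyer, M. Michelessa, C. Chaux, V. Tan. Memory limitations of prompt tuning in Transformers. arXiv:2509.00421, 2025.
- R. Nakada, W. Ji, T. Cai, J. Zou, L. Zhang. A theoretical framework for prompt engineering. arXiv:2503.20561, 2025.
- S. Park, J. Lee, C. Yun, J. Shin. Provable memorization via deep neural networks using sub-linear parameters. *COLT*, 2021.
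- J. Schmidt, A. Siegel. The spatial complexity of oblivious $k$-probe hash functions. *SIAM J. Comput.*, 1990.
- J. W. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. Preprint, 2023.
- E. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 1997.
- G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.
- H. Wang, Y. Lin. Prompt tuning Transformers for data memorization. 2025.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- C. Yang, N. Srebro, Z. Li. Tight sample complexity of Transformers. arXiv:2606.09731, 2026.
- X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.

# Appendix

## A Notation Table

| Symbol | Meaning |
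|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $Q$ | $nN$, the total number of labels |
| $\log$ | natural logarithm |
| $o(x)$ | first coordinate of $x\in\mathbb R^D$ |
| $e_1$ | first standard basis vector |
| $z^\top A_hx$ | score of a context token $z$ in head $h$ when the current token is $x$ |

## B Construction of Prompts

This section proves Lemma 3.1. A *state* of the program is $\bar u=(u_0,q,u)\in\mathbb R^\rho$, where $\rho=r+2$, $u_0=1$ and $q$ is the line number. The tuple $(A_h,V_h)_h$ has a density, so any nonzero polynomial in its entries is almost surely nonzero. Steps 1–4 concern the weights alone and do not involve the program or the inputs.

**Step 1: Subspaces.** Condition on $B$, which is almost surely injective. Without looking at the other weights, fix a vector $w_1\ne0$, injective linear maps $U_0,U_1:\mathbb R^\rho\to\mathbb R^D$, and a subspace $S_2$ of dimension $d+2\rho+4$. Choose them so that $o(U_0\bar u)=u_r$ and the following sums are direct:
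$$S_1=\operatorname{im}B\oplus\mathbb Rw_1\oplus\operatorname{im}U_1,\qquad S=S_1\oplus S_2,\qquad S^+=S\oplus\operatorname{im}U_0 .$$
Put $D_S=\dim S$ and $D_E=(H+1)D_S+\rho+1$. Take $c_0$ large enough that $D\ge4HD_E$.

Almost surely, the map sending $x\in S_2$ to the linear form $z\mapsto z^\top A_1x$ on $S_1$ is onto. Its kernel then has dimension $\rho+1$. Choose a nonzero $w_2$ in the kernel and a linear map $U_2:\mathbb R^\rho\to S_2$ satisfying
$$\begin{aligned}(B(\xi,k,t))^\top A_1U_2\bar u&=tu_1-ku_2,\\ w_1^\top A_1U_2\bar u&=0,\\ (U_1\bar u')^\top A_1U_2\bar u&=u_0'u_1-u_1'u_0 .\end{aligned}\tag{B.1}$$
We can make $[w_2,U_2]$ injective. To do so, solve (B.1) in a complement of the kernel, and add an isomorphism from $\mathbb R^\rho$ onto a complement of $\mathbb Rw_2$ in the kernel.

**Step 2: A direction with negative scores.** Let $\mathcal A$ consist of $w_1$, $w_2$ and the columns of $B$. We show that, with probability at least $1-e^{-D/2^{H+1}}$, there is a rational vector $w\notin S^+$ with
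$$o(w)=0,\quad w^\top A_hw<0,\quad z^\top A_hw<0,\quad w^\top A_hz<0\qquad(z\in\mathcal A,\ h\in[H]).\tag{B.2}$$

Let $(z_i)$ be an orthonormal basis of $S$. The $2HD_S+1$ linear forms $o(x)$, $z_i^\top A_hx$ and $x^\top A_hz_i$ are almost surely independent. Indeed, they are independent for $A_h=\sum_i(f_{hi}z_i^\top+z_if_{hi}'^\top)$, where the vectors $f_{hi},f'_{hi}$ are orthonormal and orthogonal to $S+\mathbb Re_1$. Since $\mathcal A$ is a linearly independent subset of $S$, there is a vector $x_0$ with $o(x_0)=0$ and $z^\top A_hx_0=x_0^\top A_hz=-1$ for all $z\in\mathcal A$ and all $h$.

Now condition on all $W_K^{(h)}$, and on the vectors $W_Q^{(h)}z$ and $(W_Q^{(h)})^\top W_K^{(h)}z$ for $z\in S$. This determines the forms above. Consider the subspace of vectors $\zeta$ on which those forms vanish and which satisfy $\zeta\perp S$ and $W_K^{(h)}\zeta\perp W_K^{(h)}S$ for all $h$. Its codimension is at most $(3H+1)D_S+1\le D/2$. For an orthonormal basis $(\zeta_j)$ of it,
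$$\zeta_j^\top A_h\zeta_j=\big\langle W_Q^{(h)},\,W_K^{(h)}\zeta_j\zeta_j^\top\big\rangle_F .$$
For each $h$, the matrices $W_K^{(h)}\zeta_j\zeta_j^\top$ are nonzero and mutually orthogonal. They are also orthogonal to $az^\top$ and $W_K^{(h)}za^\top$ for all $a\in\mathbb R^D$ and $z\in S$, which are the directions in which $W_Q^{(h)}$ has been observed. So the numbers $\zeta_j^\top A_h\zeta_j$ are conditionally independent nondegenerate centered Gaussians.

Except with probability at most $(1-2^{-H})^{D/2}\le e^{-D/2^{H+1}}$, some $\zeta_j$ makes them negative for every $h$. Then $\zeta_j+\eta x_0$ satisfies (B.2) for small $\eta>0$. The conditions are open in $\ker o$, so a nearby rational vector outside $S^+$ also satisfies them.

**Step 3: The feed-forward layer.** The vectors $w,w_1,w_2$ are chosen independently of $(W_1,W_2)$. By Lemma E.3, except with probability at most $2e^{-D/20}$, each has an open conic neighborhood on which $\Phi$ has a linear right inverse. Denote these inverses by $J^{-1},J_1^{-1},J_2^{-1}$. The matrix $J$ belongs to a finite list determined by $(W_1,W_2)$.

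**Step 4: Two prompt tokens form one ReLU unit.** Define
$$E=S^+\oplus\mathbb Rw\oplus JV_1S\oplus\dots\oplus JV_HS .$$
We claim that almost surely this sum is direct, it has dimension $D_E$, and the following holds.

> $(*)$ For every linear form $\ell$ on $E$ and every $a\in\mathbb R^D$, there are $p,p'\in\mathbb R^D$ such that $\sum_h\sum_{z\in(p,p')}V_hz\,\sigma(z^\top A_hx)=a\,\sigma(\ell(x))$ for all $x\in E$.

Given $(W_1,W_2)$, there are only countably many candidates for $(w,J)$, so it suffices to treat a fixed pair. The dimension claim holds because the restrictions $V_h|_S$ are independent Gaussian maps.

Condition on the $V_h$ as well. Let $\mathsf E$ be a basis matrix of $E$, and put $Y=[A_1\mathsf E,\dots,A_H\mathsf E]$ and $\Sigma=(V_2^{-1}V_1)^\top$. Almost surely $e_1$ is a cyclic vector of $\Sigma$. The matrix $[Y,\Sigma Y]$ would then have full column rank if $Y$ were $[e_1,\Sigma^2e_1,\Sigma^4e_1,\dots]$, because $2HD_E\le D$. Since $Y$ has a density, $[Y,\Sigma Y]$ has full column rank almost surely.

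Put $p'=V_2^{-1}(a-V_1p)$. By the rank property, a choice of $p$ prescribes $Y^\top p$ and $Y^\top p'$ arbitrarily. Arrange that $p^\top A_1x=p'^\top A_2x=\ell(x)$ on $E$, and that the scores of $p$ and $p'$ in their other heads vanish on $E$. Since $V_1p+V_2p'=a$, this proves $(*)$.

**Step 5: The intended tokens.** Fix the program, the inputs and $K$. For constants $\varepsilon,R>0$ chosen below, we represent a state $\bar u$ in one of three ways:
$$\text{idle: } Rw+U_0\bar u,\qquad\text{mark: } w_1+\varepsilon U_1\bar u,\qquad\text{probe: } w_2+\varepsilon U_2\bar u .$$
The run of the program prescribes the successor $x^+$ of each token $x$ as follows, where we display $(q,u)$.

| Token $x$ | Successor $x^+$ |
|---|---|
| last data token | idle $(1,0)$ |
| idle $(q,u)$, line $q$ a branch | idle, with the state after the branch |
| idle $(q,u)$, line $q$ a mark line | mark $(q+\frac13,u)$ |
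| mark $(q+\frac13,u)$ | idle $(q+1,u)$ |
| idle $(q,u)$, line $q$ a query | probe $(q+\frac13,u)$ |
| probe $(q+\frac13,u)$ | idle $(q+\frac23,u)$ |
| idle $(q+\frac23,u)$ | idle, with the state after the query |

Call data, mark and probe tokens *active*. They lie in $S$. The successor of an active token $x$ is idle, and we give it the additional summand
$$\operatorname{res}(x)=J\sum_hV_h\sum_z z\,\sigma(z^\top A_hx),$$
where $z$ ranges over the active tokens up to and including $x$. For idle $x$ put $\operatorname{res}(x)=0$. All intended tokens lie in $E$, and the summands $\operatorname{res}(x)$ do not depend on $R$.

Only finitely many states occur in $K$ steps. Choose $\varepsilon$ so small that all mark and probe tokens lie in the cones of Step 3 and have negative scores with $w$, in both orders and in every head. Data tokens have such scores by (B.2), since they are nonzero nonnegative combinations of the columns of $B$.

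Next choose $R$ so large that every idle token lies in the cone around $w$. Enlarge $R$ until every score between an idle token and an active or idle token is negative, in both orders. This is possible because the leading coefficient in $R$ of each such score is negative. Consequently, when the current token is $x$, the non-prompt tokens contribute exactly $J^{-1}\operatorname{res}(x)$ to the attention sum.

**Step 6: Decoding is linear.** The decomposition of $E$ is direct and $[w_2,U_2]$ is injective. Hence one linear map $\Pi:E\to\mathbb R^\rho$ returns the state of every intended token and returns $(1,0,0)$ on data tokens. In particular, some linear form $\mathbf 1$ equals $1$ on all these tokens.

By (B.1), a probe with registers $u$ has head-1 score $\varepsilon(u_1-ku_2)$ with the $k$-th data token. It has head-1 score $\varepsilon^2(u_1-s)$ with the mark token that recorded $s$. Write the $JV_1S$-component of the probe's successor as $JV_1z$, with $z\in S$. The components of $z$ in $\operatorname{im}B$ and in $\mathbb Rw_1$ are
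$$\varepsilon\sum_kB(x_k,k,1)\,\sigma(u_1-ku_2)\qquad\text{and}\qquad\varepsilon^2w_1\sum_s\sigma(u_1-s).$$
So both numbers in (2.1) are fixed linear functions of that successor.

**Step 7: The prompt.** Let $\mathcal X$ be the finite set of intended current tokens in the first $K$ steps, over all inputs. For $x\in\mathcal X$, let $J_+$ be $J$, $J_1$ or $J_2$ according as $x^+$ is an idle, mark or probe token. Set
$$\phi(x)=J_+^{-1}\big(x^+-\operatorname{res}(x)\big)-x .$$
Split $\mathcal X$ into classes according to $q$ and, at a branch, the interval containing $u_1$. There are at most $3s+1$ classes. By Step 6, $\phi$ agrees on each class with a linear map on $E$.

For large $\Lambda$, the linear form $u_1+\Lambda q$, read through $\Pi$, maps the classes into disjoint intervals. Number the classes in this order, with linear maps $L_1,L_2,\dots$, and put $L_0=0$. Subtracting multiples of $\mathbf 1$ gives linear forms $\ell_j$ that are positive on the classes numbered at least $j$ and negative on the others. Thus
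$$\phi(x)=\sum_j\mathbf 1_{\ell_j(x)>0}\,(L_j-L_{j-1})x\qquad(x\in\mathcal X).$$
For each coordinate form $\xi$ of $E$ and all large $\Lambda'$,
$$\mathbf 1_{\ell_j(x)>0}\,\xi(x)=\sigma\big(\Lambda'\ell_j(x)+\xi(x)\big)-\sigma\big(\Lambda'\ell_j(x)\big)\qquad(x\in\mathcal X).$$
So $\phi$ is a sum of at most $2D_E(3s+1)$ ReLU units. By $(*)$, a prompt of length at most $16D_Es$ contributes exactly $\phi(x)$ to the attention sum for each $x\in\mathcal X$.

Suppose the context is as intended up to the current token $x$. The attention layer then returns
$$x+\phi(x)+J^{-1}\operatorname{res}(x)=J_+^{-1}x^+$$
at the last position, because $J_+=J$ whenever $x$ is active. The map $\Phi$ sends this vector to $x^+$. By induction the Transformer generates the intended tokens.

If a branch ends at time $t$, generated token $t+1$ is $Rw+U_0\bar u$ with no additional summand. Its first coordinate is $u_r$. $\square$

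## C Proofs of Section 3

### C.1 Proof of Proposition 3.1

Affine assignments, comparisons and jumps cost $O(1)$ size and time, using $u_1,u_2$ as scratch registers. The routines below are inserted at $O(1)$ places and reuse an absolutely bounded number of registers. Put
$$\gamma=\lceil\log_2C\rceil,\quad \Xi=2+Q+I,\quad b=\lceil\tfrac13\log_2\Xi\rceil,\quad\beta=2^b,\quad\tau=N+\frac I{\log\Xi}.$$
The time budget is $O(\tau)$. A *word* is an integer stored in $\Theta(b)$ bits. Since $mI\ge\max\{Q,I\}\ge\Xi/4$, we have
$$\Xi=O(mI),\qquad\text{and}\qquad \beta=O(\tau)\ \text{ if } m<\beta.\tag{C.1}$$
For the second claim, note that $m<\beta$ gives $I\ge\Xi/(4\beta)\ge\Xi^{2/3}/8$.

**Step 1: Three routines.**

*Floor.* We compute $\lfloor z\rfloor$ for $z\in[0,\beta)$ in a fixed constant time. If $m\ge\beta$, use a branch with $\beta$ intervals. Otherwise the program starts with a loop that writes the marks $1,\dots,\beta$, which takes time $O(\tau)$ by (C.1). A query then evaluates $G(z)=\sum_{s=1}^\beta\sigma(z-s)$, and
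$$\lfloor z\rfloor=\frac{G(z+\eta)-G(z)}{\eta}\qquad\text{whenever } 0<\eta\le\lfloor z\rfloor+1-z.$$
With exact floors, only finitely many arguments $z$ occur on the $n$ inputs. One constant $\eta$ therefore serves all of them.

*Shift.* For $z\in[0,1)$, we remove the first $j$ bits of $z$. Repeating
$$(a,z)\leftarrow(\beta a+\lfloor\beta z\rfloor,\ \beta z-\lfloor\beta z\rfloor)$$
from $a=0$ moves $b$ bits per round from $z$ to $a$. A last round uses $2^{j'}$ in place of $\beta$, where $j'<b$ is the number of bits still to be moved.

If $j$ is a constant of the program, this takes time $O(1+j/b)$, the same on every input. After rescaling, it also gives the floor of a number in $[0,2^j)$, and hence division with remainder by a constant. If $j$ is held in a register, we multiply by $2^{j'}$ using a branch with $b$ intervals when $m\ge\beta$, and using $j'$ doublings otherwise. By (C.1), the time is then $O(\tau+j/b)$.

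*Tables.* Consider $T$ records of $l$ bits each, with $Tl=O(mI)$. Split them into at most $m$ blocks of at most $\lceil T/m\rceil$ consecutive records, and store each block as a binary fraction. Given an index $i$, one branch loads its block and the offset $l(i-i_0)\le lT/m=O(I)$, where $i_0$ is the first index of the block. A shift brings record $i$ to the front. This costs size $O(m)$ and time $O(\tau)$. If the record is a word, a further shift reads it in constant time.

If the records are increasing words, we can also find the index of the last record not exceeding a given number. A branch on that number loads the correct block and its index range. Scanning the block takes time $O(1+T/m)=O(\tau)$.

**Step 2: A real fingerprint.** Lemma E.1, after rescaling, gives $v$ with $\|v\|=O(Q^2/\delta)$ and $|v^\top(x-x')|\ge1$ for distinct tokens $x,x'$ of the dataset. Put
$$G_k=\sum_{l=1}^N(v^\top x_l)\,\sigma(k+1-l),\qquad F=\sum_{k=1}^Na_kG_k .$$
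If two inputs first differ at position $k$, their values of $G_k$ differ by at least 1. Draw the $a_k$ independently and uniformly from $\{0,\dots,n^2-1\}$. Given the other coefficients, at most two values of $a_k$ bring the two values of $F$ to distance less than 1. Since $\binom n2\cdot2/n^2<1$, some choice makes all $n$ values of $F$ at least 1 apart. Also $|F|=O(Q^5/\delta)$.

A query with $(u_1,u_2)=((k+1)a_k,a_k)$ returns $a_kG_k$. Store these $2N$ words in one binary fraction and read them in order. This computes $F$ in time $O(N)$.

**Step 3: From fingerprints to slots.** We assign the inputs distinct *slots* in $\{0,\dots,2n-1\}$. If $m=n$, one branch on $F$ does this. For $m<n$ we use perfect hashing, with the universe reduction of Fredman et al. [1984] and small groups with shared tables as in Schmidt and Siegel [1990] and Hagerup and Tholey [2001].

Add a constant to make $F$ nonnegative. The integers $\lfloor F\rfloor$ are distinct and have $j=O(\log\Xi+\log(1/\delta))$ bits. The product of their pairwise differences has at most $n^2j=O(\Xi^3)$ prime factors, so some prime $p\le\Xi^{O(1)}$ divides none of the differences. The *keys* $\kappa=\lfloor F\rfloor\bmod p$ are then distinct words. They are computed in time $O(1+j/b)=O(\tau)$.

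Let $g=\min\{n,\lceil\frac14\log\Xi\rceil\}$ and $\omega=\lceil\Xi^{1/4}\rceil$. Split the sorted keys into $\lceil n/g\rceil$ consecutive groups of at most $g$ keys, numbered from 0. A table with $O(1)$ words per group has $O(n+\log\Xi)=O(mI)$ bits. Searching the table of group minima therefore finds the group of $\kappa$ in time $O(\tau)$.

There is a family $\mathcal H$ of $\lfloor e^gg\log(g\omega)\rfloor+1$ maps from $\{0,\dots,g\omega-1\}$ to $\{0,\dots,g-1\}$ such that every nonempty set of at most $g$ points is mapped injectively by some member. Indeed, there are at most $(g\omega)^g$ such sets, and a random map is injective on each with probability at least $g!/g^g\ge e^{-g}$. A union bound gives the family. All values of all its members fit in a table of $O(\Xi^{1/2}\log^4\Xi)=O(mI)$ bits.

A key has $O(1)$ digits $\kappa_1,\kappa_2,\dots$ in base $\omega$. Set
$$s_0=0,\qquad s_t=h_t(\omega s_{t-1}+\kappa_t).$$
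For each group, choose $h_t\in\mathcal H$ to be injective on the at most $g$ arguments arising from the keys of that group. Store the indices of these maps in a table. By induction, $s_t$ determines $\kappa_1,\dots,\kappa_t$ among the keys of the group, so the final value $s$ determines the key within its group.

The slot is $g\cdot(\text{group number})+s$, which is less than $g\lceil n/g\rceil\le2n$. Computing it takes $O(1)$ table accesses.

**Step 4: The labels.** In the slot of input $i$, store $y_1^{(i)}-1,\dots,y_N^{(i)}-1$ with $\gamma$ bits each. Fill unused slots with zeros. This table has $2Q\gamma\le2mI$ bits. In time $O(\tau)$ we thus obtain a fraction $z$ that begins with the required record.

We now synchronize the inputs. Follow each mark line and query by a dedicated one-interval branch, and let every branch add to a clock register the time since the previous branch ended. A loop of period 1 then waits until the clock reaches a common bound of order $\tau$.

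For item 1, repeat $N$ times: shift $\gamma$ bits out of $z$, add 1, and output the result. Each round takes the same time. The total is $O(N+N\gamma/b)=O(\tau)$, because $m\le n$.

For item 2, put $z$ in $u_1$ and use one branch with $2^\gamma\le2C$ intervals that returns to itself. On $[j2^{-\gamma},(j+1)2^{-\gamma})$ it sets $u_r\leftarrow j+1$ and $u_1\leftarrow2^\gamma u_1-j$. This outputs one label per unit of time.

For item 3, compute $F$ with $O(N)$ lines that contain the coefficients explicitly. Then branch on $F$ to one of $n$ lists of $N$ lines, which output the labels directly. $\square$

### C.2 Proof of Theorem 3.1

Work on the event of Lemma 3.1, with $r$ from Proposition 3.1. Take $m=\min\{n,\lfloor M/c_2\rfloor\}$ for a large constant $c_2=c_2(d,H)$. The program in item 1 of the proposition then needs at most $M$ prompt tokens. So does the program in item 2 when $M\ge cC$ and $c$ is large enough.

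For $M\ge c_2$ we have $m\ge\min\{M,n\}/(2c_2)$, and hence $I=O(I_{\rm lab})+\mathbf 1_{m<n}I_{\rm sep}$. The function $\Psi$ is increasing and subadditive, so
$$\Psi(I)=O(\Psi(I_{\rm lab}))+\mathbf 1_{m<n}O(\Psi(I_{\rm sep})).$$
This proves the main bound and statement 1. If $M\ge c_2n$ then $m=n$, which gives statement 2. Statement 3 follows from item 3 of the proposition. $\square$

## D Proofs of Section 4

Constants in this section depend only on the shape of the Transformer, and $K\ge N$ throughout. Counting activation patterns one step at a time would produce a term of order $K^2$ in the exponent, because the degrees grow exponentially with the number of steps. We avoid this by treating the generated tokens as additional unknowns. Karpinski and Macintyre [1997] introduce unknowns for intermediate values in a similar way.

### D.1 Two Counting Lemmas

**Lemma D.1.** *Let the weights, the prompt and $j\le\mu$ inputs depend affinely on $\theta\in\mathbb R^\mu$. Let $Z\subset\mathbb R^\mu$ be defined by at most $\mu$ equations of the form $\hat T_{P,t}(X)=\text{constant}$, where $t\le K$ and $X$ is one of these inputs. Then $Z$ has at most*
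$$\exp\big(O((\mu+jK)\log(2\mu MK))\big)$$
*connected components.*

*Proof.* Introduce an unknown vector for each of the $jK$ generated tokens, so that there are $\nu=\mu+jKD$ real unknowns. Require each unknown token to equal the result of the forward pass on the context preceding it. Also impose the given equations on the first coordinates of these tokens. The set $Z$ is the projection of the resulting solution set.

As functions of the unknowns, all forward passes can be evaluated side by side. Their ReLU gates lie in $2L$ levels. The total number of gates and equations is $G\le(2\mu MK)^{O(1)}$. Once the signs at all earlier levels are fixed, the gate inputs at the next level are polynomials in the unknowns, of degree at most a constant $\Delta$. Applying Lemma E.2 level by level shows that at most $(10G\Delta)^{2L\nu}$ sign patterns occur.

The solutions with a given pattern are described by one sign condition on at most $G$ polynomials. Enlarging $\Delta$ to bound their degrees, these solutions form at most $(10G\Delta)^\nu$ components. Summing over patterns proves the lemma, since projection cannot increase the number of components. $\square$

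The next lemma is a version of the argument of Warren [1968] that needs no smoothness.

**Lemma D.2.** *Let $f_1,\dots,f_T:\mathbb R^\mu\to\mathbb R$ be locally Lipschitz, with repetitions allowed. Suppose every set defined by at most $\mu$ equations $f_i=\text{constant}$ has at most $\mathcal B$ components. Then, for almost every $(a_1,\dots,a_T)$, the vector $(\mathbf 1_{f_i(\theta)>a_i})_{i\le T}$ takes at most $(2T+1)^\mu\mathcal B$ values.*

*Proof.* A locally Lipschitz image of $\mathbb R^\mu$ in $\mathbb R^{\mu+1}$ is null. So for almost every $(a_i)$, no point satisfies more than $\mu$ of the equations $f_i=a_i$.

Encode an attained vector by $\epsilon\in\{\pm1\}^T$, with $\epsilon_i=1$ when $f_i>a_i$. The set
$$F=\{\theta:\epsilon_i(f_i(\theta)-a_i)\ge0\text{ for all }i\}$$
is closed and nonempty. Choose a point of $F$ at which the set $\mathcal I$ of indices with equality is as large as possible. Let $\Gamma$ be the component of $\{f_i=a_i:i\in\mathcal I\}$ containing it.

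By maximality, the inequalities outside $\mathcal I$ are strict on $\Gamma\cap F$. So $\Gamma\cap F$ is open and closed in $\Gamma$, and equals $\Gamma$. Thus $\epsilon$ is determined by $\mathcal I$, $\Gamma$ and $\epsilon|_{\mathcal I}$. There are at most $\sum_{k\le\mu}\binom Tk2^k\mathcal B\le(2T+1)^\mu\mathcal B$ such triples. $\square$

### D.2 Proof of Theorem 4.1

Let $\theta\in\mathbb R^\mu$ list all weights and prompt entries, so that $M\le\mu=O(M)$. In each part it suffices to prove, for the relevant $I$, that
$$I=O\big(K\log(2QK)\big).\tag{D.1}$$
Indeed, if $K\ge I$ then $K\ge\Psi(I)$, and otherwise $\log(2QK)\le2\log(2+Q+I)$.

**Step 1: The label term.** Choose $c'$ so that $\mu\le Q/2$. Fix the answer times, for which there are at most $2^K$ choices. Apply Lemma D.2 to the $Q$ answers as functions of $\theta$. Repeat each function $C-1$ times, with one threshold in each of $(1,2),\dots,(C-1,C)$. Distinct labelings give distinct vectors.

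Any $\mu$ equations involve at most $j=\min\{\mu,n\}$ inputs. Since $\mu\le jN\le jK$ and $M\le\mu\le Q$, Lemmas D.1 and D.2 give
$$C^Q\le2^K(2QC)^\mu\exp\big(O(jK\log(2QK))\big).$$
Take logarithms and use $\mu\le Q/2$ and $\mu\le jK$. We obtain
$$Q\log C=O\big(\min\{M,n\}\,K\log(2QK)\big),$$
which is (D.1) for $I_{\rm lab}$.

**Step 2: The separation term.** Put $h=\lfloor n/2\rfloor$ and choose $c'$ so that $\mu\le h/2$. Let $T=\lfloor1/\delta\rfloor\ge n$. Let $X(\xi)$ be the sequence all of whose tokens equal $\xi e_1\in\mathbb R^d$.

Group the grid points $1/T,\dots,T/T$ into $\lfloor T/2\rfloor$ disjoint adjacent pairs. Each choice of $h$ pairs defines a dataset: the sequence at the left point of each chosen pair has all labels 1, and the sequence at the right point has all labels 2. If $n$ is odd, add one unused grid point with all labels 1. These datasets satisfy Assumption 3.1.

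Fix the last answer time $t\le K$, and let $f_\theta(\xi)=\hat T_{P,t}(X(\xi))$. Apply Lemmas D.1 and D.2 to the values of $f_\theta$ at the paired grid points, as functions of $\theta$. Use thresholds in $(1,\frac32)$ at left points and in $(\frac32,2)$ at right points. At most
$$(3T)^\mu\exp\big(O(\mu K\log(2QK))\big)$$
vectors occur.

Say that a vector *splits* a pair if its entry is 0 at the left point and 1 at the right point. If $\theta$ realizes the vector, the set $\{\xi:f_\theta(\xi)=\frac32\}$ has a component strictly between the two points of each split pair. Apply Lemma D.1 with $\theta$ fixed and $\xi$ as the only parameter. It shows that one vector splits at most $\exp(O(K\log(2QK)))$ pairs.

Feasibility requires each choice of $h$ pairs to be split by a single vector, for some $t\le K$. Hence
$$\Big(\frac T{2n}\Big)^h\le\binom{\lfloor T/2\rfloor}h\le K\,(3T)^\mu\exp\big(O((\mu+h)K\log(2QK))\big).$$
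Since $\mu\le h/2$, taking logarithms and dividing by $h$ gives $\log T=O(K\log(2QK))$. As $1/\delta\le2T$, this is (D.1) for $I_{\rm sep}$. $\square$

## E Supporting Lemmas

**Lemma E.1** (Park et al. [2021]; Lemma E.5 of Wang and Lin). *For every finite $\mathcal V\subset\mathbb R^d$, some unit vector $v$ satisfies*
$$|v^\top(x-x')|\ge|\mathcal V|^{-2}\sqrt{8/(\pi d)}\,\|x-x'\|\qquad\text{for all }x,x'\in\mathcal V.$$

**Lemma E.2** (Basu et al. [2005]). *Take $G\ge1$ real polynomials of degree at most $\Delta\ge1$ in $\nu$ variables. The numbers of connected components of their realizable sign conditions in $\{-,0,+\}^G$ sum to at most*
$$\sum_{k\le\nu}\binom Gk4^k\Delta(2\Delta-1)^{\nu-1}\le(10G\Delta)^\nu.$$

Call $x$ *regular* if $x=\Phi(y)$ for some $y$ such that $W_1y$ has no zero entry and
$$J=\mathrm{Id}+W_2\operatorname{diag}(\mathbf 1_{W_1y>0})W_1$$
is invertible. In that case $\Phi(J^{-1}x')=x'$ for all $x'$ in an open cone around $x$.

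**Lemma E.3.** *For a random Transformer, $\Phi$ is onto with probability at least $1-2e^{-D/20}$. On this event, any nonzero random vector independent of $(W_1,W_2)$ is almost surely regular.*

*Proof.* A standard Gaussian $4D\times D$ matrix has norm above $3\sqrt D+t$ with probability at most $e^{-t^2/2}$. So $\|W_1\|\le2$ except with probability at most $e^{-D/20}$. Condition on such a $W_1$.

For unit vectors $y$, put $b_y=\sigma(W_1y)$ and $Y_y=-\sqrt{12D}\,y^\top W_2b_y$. Then
$$\mathbb E(Y_y-Y_{y'})^2=\|b_y-b_{y'}\|^2+\langle b_y,b_{y'}\rangle\|y-y'\|^2\le8\|y-y'\|^2 .$$
The Sudakov–Fernique inequality, comparing with $\sqrt8\langle g,y\rangle$ for a standard Gaussian vector $g$, gives $\mathbb E\sup_yY_y\le\sqrt{8D}$. The supremum is a 2-Lipschitz function of the standard Gaussian matrix $\sqrt{12D}\,W_2$. By Gaussian concentration, it is below $\sqrt{12D}$ except with probability at most
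$$\exp\big(-(\sqrt{12}-\sqrt8)^2D/8\big)\le e^{-D/20}.$$

In that case $y^\top\Phi(y)\ge\eta\|y\|^2$ for some $\eta>0$ and all $y$. For any $x$, we then have $y^\top(\Phi(y)-x)>0$ on a large sphere. Brouwer's theorem gives a solution of $\Phi(y)=x$ inside it, so $\Phi$ is onto.

When $\Phi$ is onto, the non-regular points lie in the images of finitely many hyperplanes under $\Phi$ and in the ranges of finitely many singular matrices. They therefore form a null set.

For orthogonal $O$, replacing $(W_1,W_2)$ by $(W_1O^\top,OW_2)$ preserves their law and rotates the cone of regular points by $O$. So the probability that $\Phi$ is onto and $x$ is not regular is the same for all $x\ne0$. By Fubini's theorem it is zero. Conditioning extends this to random vectors independent of $(W_1,W_2)$. $\square$
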